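# On Resuming and Mixing Status Updates in Erasure Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source reports to a monitor over a packet erasure channel with instantaneous feedback. In every slot it obtains an independent, uniformly distributed update of $K$ packets. Existing policies for this system either continue the current update or drop it for good, although the monitor still holds the packets of a dropped update. We ask whether the age of information (AoI) can be lowered by resuming such updates, by interleaving them, or by coding across them. For memoryless and two-state Markov erasures, and for every $K\ge2$, we show that the optimal average AoI of continue-or-drop policies is exactly the optimum over all linear feedback codes. It is also the limit of the optimum over arbitrary feedback codes as the packet alphabet grows. The same holds for peak AoI, whose optimum solves a scalar equation. Some assumption on the channel is necessary: on a channel with independent erasures of periodic probability, resuming updates lowers the average AoI by a constant factor.

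## I. Introduction

A monitor that tracks a remote process needs its latest information to be recent. The age of information [1] measures this by the time since the generation of the freshest update that the monitor has decoded. Its time average is the average AoI, and the average of its values just before deliveries is the peak AoI [2].

On an erasure channel, a long update may become stale while it is being sent. Yates, Najm, Soljanin and Zhong [3] analyze fixed and infinite redundancy. Najm, Telatar and Nasser [4] formulate the optimization over codes without feedback, and show that coding is unnecessary when an update fits in one packet. With feedback, Javani, Zorgui and Wang [5] drop an update after $c_i$ consecutive erasures of its $i$-th packet, and study the best vector $\mathbf c$. The closest work to ours is that of Feng and Yang [6]. They treat the choice between continuing and dropping as a Markov decision process and obtain threshold properties of the optimal decision.

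Both [5] and [6] keep only one update alive. In related systems, richer actions are useful. Coding across users can lower the age in a broadcast channel [7]. For parallel erasure channels, Banerjee and Ulukus [8] give policies that keep two partial updates.

This suggests a question about the single link of [5]: *is anything lost by forgetting a dropped update?* The source could begin a fresh update and keep an almost finished one as a fallback. It could also send mixtures and decide later which update to complete. We obtain the following answers for independent uniform updates.

- **Average AoI.** Under memoryless or two-state Markov erasures, no linear code beats the infimum over continue-or-drop policies. This holds for every $K\ge2$ and every finite field. The advantage of nonlinear codes vanishes as the packet alphabet grows (Theorems 1 and 2). Thus the decision problem of [6] gives the information-theoretic limit for large packets.
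- **Other channels.** On a periodic channel with $K=3$, resumption reduces the average AoI to at most $13/15+o(1)$ times the continue-or-drop optimum, as the period grows (Theorem 3). Hence no argument that ignores the erasure law can prove Theorem 2.
- **Peak AoI.** The conclusions of Theorem 2 on linear and nonlinear codes also hold for peak AoI, on the same channels (Theorem 4).

The proof divides each received packet into credits for individual updates. It then values each partial update as if it were the only one, and charges all of them a common price per packet. The main step is to show that a partial update cannot gain value when time passes or when the monitor's information becomes fresher.

Several tools come from elsewhere. The credits use information densities, as in [9], and resemble the "seen" packets of [10]. Pricing a shared resource is the idea of Whittle's relaxation [11]. Lemma 4 is an elementary variation-diminishing property in the spirit of [12]. Everything needed is proved below.

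Section II sets up the model and the credits. Sections III and IV treat average and peak AoI, and Section V concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $Z^t=(Z_1,\dots,Z_t)$.

## II. System Model and Preliminaries

Slot $t\ge1$ occupies the interval $[t-1,t)$. At its start the source obtains an update $Z_t$. The updates are independent and uniform on $\mathcal X^K$, where $K\ge2$ and $|\mathcal X|=q\ge2$. One packet from $\mathcal X$ is sent per slot, and the source learns at the end of the slot whether it was erased.

The erasures form a Markov chain independent of the source. A slot is erased with probability $\epsilon_0$ after a reception, and with probability $\epsilon_1<1$ after an erasure. Slot $0$ counts as a reception. The channel of [5], [6] is the case $\epsilon_0=\epsilon_1=\epsilon$. This model is in force everywhere except Section III-D.

Let $0=t_0<t_1<\cdots$ be the reception slots, and let $Y_n$ be the packet received in slot $t_n$. The gaps $G_n=t_n-t_{n-1}$ are i.i.d. copies of a variable $G$. With probability $1-\epsilon_0$ we have $G=1$. Otherwise $G=1+G'$, where $\Pr(G'=k)=(1-\epsilon_1)\epsilon_1^{k-1}$ for $k\ge1$. Put
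$$\mu=\mathbb E[G],\qquad \kappa=1+\frac{\mathbb E[G^2]}{2\mu}.$$

Both ends may use a random seed that is independent of the source and the channel. Let $\mathcal F_n$ be generated by the seed, $G_1,\dots,G_n$ and $Z^{t_n}$. Then $G_{n+1}$ is independent of $\mathcal F_n$. Let $u_n$ be the generation slot of the monitor's update after reception $n$, with $u_0=0$. We compare three classes of schemes.

1. In a **code**, the packet in slot $t$ is any function of the seed, $Z^t$ and the earlier erasures. After each reception, the monitor guesses every past update from what it has observed. An $\mathcal F_n$-measurable rule then either keeps $u_n=u_{n-1}$ or declares a *delivery*. A delivery raises $u_n$ to the index of an update that has just been guessed correctly. Wrong guesses carry no penalty, which only strengthens our lower bounds.
2. In a **linear code**, $\mathcal X$ is a vector space over a finite field. Each packet is a linear function of $Z^t$, with coefficients depending on the seed and the earlier erasures. Only updates determined by the received packets are delivered. This class includes resuming, interleaving, and splitting a packet among several updates.
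3. A **continue-or-drop policy** sends either the next missing packet of its current update or the first packet of the newest update. In the second case the current update is abandoned forever. The choice depends on the seed and the earlier erasures. The resulting age does not depend on $q$, and over a field the policy is a linear code.

The age is $\Delta(t)=t-u_n+1$ for $t_n\le t<t_{n+1}$. Define $A_n=t_n-u_n$. Let $\underline\Delta$ and $\overline\Delta$ be the lower and upper limits of $\frac1T\mathbb E\int_0^T\Delta(t)\,dt$ as $T\to\infty$.

**Lemma 1.** *For every code, $\underline\Delta-\kappa$ and $\overline\Delta-\kappa$ are the lower and upper limits of $\frac1n\sum_{m<n}\mathbb E[A_m]$.*

*Proof.* Let $Q(T)=\int_0^T\Delta(t)\,dt$. The area between $t_m$ and $t_{m+1}$ is $(A_m+1)G_{m+1}+G_{m+1}^2/2$. Hence
$$\mathbb E[Q(t_n)]=\mu\sum_{m<n}(\mathbb E[A_m]+\kappa).$$
Fix $\xi\in(0,1)$ and put $n_\pm=\lfloor(1\pm\xi)T/\mu\rfloor$. Since $Q$ is increasing and $Q(t)\le2t^2$ for $t\ge1$,
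$$Q(t_{n_-})-2t_{n_-}^2\mathbf 1\{t_{n_-}>T\}\le Q(T)\le Q(t_{n_+})+2T^2\mathbf 1\{t_{n_+}<T\}.$$
By the Chernoff bound, both events have exponentially small probability, so both correction terms have expectation $o(1)$. Take expectations, divide by $T$, and let $T\to\infty$ and then $\xi\to0$. ∎

**Remark 1.** Condition on $\mathcal F_m$, move the time origin to $t_m$, and replace $u_{m+n}$ by $(u_{m+n}-t_m)^+$. The result is again a code, and its ages are at most those of the original. A linear code becomes affine. We call this *restarting at $m$*.

A system of *credits* is a family of $\mathcal F_n$-measurable numbers $p_{s,n}\ge0$ with $\sum_sp_{s,n}\le1$ and $p_{s,n}=0$ for $s>t_n$. The *progress* of update $s$ is $x_{s,n}=\sum_{k\le n}p_{s,k}$. The *deficit* is
$$e_n=\min\{1,(K-x_{u_n,n})^+\}$$
if reception $n$ is a delivery, and $e_n=0$ otherwise.

**Lemma 2.** *Fix $N\ge1$. Every code has a system of credits such that*
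$$\mathbb E[e_n\mid G_1,\dots,G_N]\le\rho\,t_N,\qquad n\in[N],$$
*where $\rho=3K\eta+3Nq^{-\eta}$ and $\eta=(\log_2q)^{-1/2}$. In particular, $\rho\to0$ as $q\to\infty$. For linear and affine codes one may take $\rho=0$.*

*Proof.* Condition on the seed and on $G_1,\dots,G_N$. The updates remain independent and uniform. Let $f$ denote probability mass functions evaluated at the realized values, and set
$$\iota_{s,n}=\log_q\frac{f(Y_n\mid Z^s,Y^{n-1})}{f(Y_n\mid Z^{s-1},Y^{n-1})},\qquad p_{s,n}=\frac{\iota_{s,n}^+}{\max\{1,\sum_r\iota_{r,n}^+\}}.$$
These quantities do not involve later gaps, and they vanish for $s>t_n$. So the $p_{s,n}$ are credits. Telescoping in $s$, and applying Bayes' rule to the sum over receptions, we get
$$\sum_s\iota_{s,n}=-\log_qf(Y_n\mid Y^{n-1}),\qquad \sum_{k\le n}\iota_{s,k}=K+\log_qf(Z_s\mid Z^{s-1},Y^n).\tag{1}$$

For an affine code, every conditional law here is uniform on a coset of a fixed subspace. Each $-\log_qf(\cdot\mid\cdot)$ therefore equals the corresponding conditional entropy in base $q$. It follows that $\iota_{s,n}\ge0$ and $\sum_s\iota_{s,n}\le1$, so $p_{s,n}=\iota_{s,n}$. If $Y^n$ determines $Z_s$, then (1) gives $x_{s,n}=K$. Hence $e_n=0$.

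For a general code, each of the following events has probability at most $q^{-\eta}$:

- $\iota_{s,n}<-\eta$, by Markov's inequality and $\mathbb E[q^{-\iota_{s,n}}]\le1$;
- $\sum_s\iota_{s,n}>1+\eta$, by (1), since $Y_n$ takes at most $q$ values;
- the guess of $Z_s$ at reception $n$ is correct and $f(Z_s\mid Z^{s-1},Y^n)<q^{-\eta}$, since the guess is a function of $Y^n$.

There are at most $3Nt_N$ such events with $n\le N$ and $s\le t_n$. If none occurs, then $\sum_s\iota_{s,n}^+\le1+(t_N+1)\eta$ for all $n\le N$. By (1), every delivery then has
$$x_{u_n,n}\ge\frac{K-\eta}{1+(t_N+1)\eta}\ge K-3Kt_N\eta.$$
Since $e_n\le1$ always, the bound follows. ∎

Progress can be fractional, so we need to interpolate. Given a sequence $w^0,\dots,w^K$, put $w^i=w^K$ for $i>K$, and define $w^x$ for real $x\ge0$ by linear interpolation.

**Lemma 3.** *Suppose that $\ell\ge0$, that $w^i\le v^i$ for $0\le i\le K$, and that $w^{i+1}\le v^i+\ell$ for $0\le i<K$. Then $w^{x+p}\le v^x+p\ell$ for all $x\ge0$ and $p\in[0,1]$.*

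*Proof.* Let $\Theta$ be uniform on $[0,1)$, and put $i=\lfloor x+\Theta\rfloor$ and $j=\lfloor x+p+\Theta\rfloor$. Then $j-i\in\{0,1\}$, so $w^j\le v^i+(j-i)\ell$. Take expectations. ∎

## III. Average AoI

We first value a single partial update in a discounted problem. We then use these values to bound every code, and show that a continue-or-drop policy approaches the bound.

### A. The Worth of a Partial Update

For a function of one or more ages, let $P$ add the same gap to every argument and take the expectation. For example,
$$P\phi(\alpha,\beta)=\mathbb E[\phi(\alpha+G,\beta+G)].$$
A *diagonal* is a maximal set of admissible arguments that differ by adding the same integer to all coordinates. We index its points by $g=0,1,\dots$ in increasing order.

Fix $\gamma\in(0,1)$. In the *auxiliary problem*, the source sees each gap and then assigns the reception either to its current update or to a fresh one. The cost over horizon $h$ is $\mathbb E\sum_{n<h}\gamma^nA_n$, with $A_0=\alpha$.

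Let $V_h(\alpha)$ be the least cost when there is initially no partial update. Let $R_h^i(\alpha,\beta)$ be the least cost when $i$ packets have been received of an update generated $\beta$ slots earlier. Here $0\le\beta\le\alpha$ are integers. All functions vanish for $h=0$, and for $h\ge1$,
$$\begin{aligned}V_h(\alpha)&=\alpha+\gamma PU_{h-1}(\alpha),\\R_h^i(\alpha,\beta)&=\alpha+\gamma P\min\{U_{h-1}(\alpha),R_{h-1}^{i+1}(\alpha,\beta)\},\quad i\in[K-1],\\R_h^K(\alpha,\beta)&=V_h(\beta),\qquad U_h(\alpha)=R_h^1(\alpha,0).\end{aligned}\tag{2}$$
By induction, these functions are concave and nondecreasing in $\alpha$, nondecreasing in $h$, and at most $\alpha/(1-\gamma)+\mu/(1-\gamma)^2$. Their limits as $h\to\infty$, written without a subscript, also satisfy (2).

Define the *price* $\ell_h$ of a reception and the *worth* $w_h^i$ of an update by
$$\ell_h(\alpha)=V_h(\alpha)-U_h(\alpha),\qquad w_h^i(\alpha,\beta)=V_h(\alpha)-R_h^i(\alpha,\beta),\quad i\in[K].$$
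For $i\in[K-1]$, the worth just before a reception is assigned is
$$v_h^i=(U_h-R_h^{i+1})^+=(w_h^{i+1}-\ell_h)^+.$$
Then (2) gives
$$w_h^i=\gamma Pv_{h-1}^i\ \ (i<K),\qquad w_h^K(\alpha,\beta)=V_h(\alpha)-V_h(\beta),\qquad \ell_h(\alpha)=w_h^1(\alpha,0).\tag{3}$$

The particular form of the gap distribution enters through the next lemma. Let $\mathcal C$ be the class of sequences $\phi(0),\phi(1),\dots$ of at most linear growth for which $\min\{\phi,0\}$ is nondecreasing. Equivalently,
$$\phi(g+1)<0\ \Longrightarrow\ \phi(g)\le\phi(g+1).\tag{4}$$

**Lemma 4.** *The class $\mathcal C$ is preserved by multiplying by a positive constant, by taking the minimum with a nonnegative sequence, by adding a nonnegative nondecreasing sequence of at most linear growth, and by applying $P$.*

*Proof.* The first two claims follow from the definition, and the third from (4).

For the last, let $\psi(g)=\mathbb E[\phi(g+G')]$ and $\chi=(1-\epsilon_0)\phi+\epsilon_0\psi$. Since $P\phi(g)=\chi(g+1)$, it suffices to verify (4) for $\chi$.

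Suppose $\chi(g+1)<0$. Then $\phi(g+1)<0$, since otherwise $\phi$ would be nonnegative from $g+1$ on. Hence $\phi(g)\le\phi(g+1)\le\phi(k)$ for all $k\ge g+1$. In particular $\phi(g+1)\le\psi(g+1)$, so
$$\psi(g)=(1-\epsilon_1)\phi(g+1)+\epsilon_1\psi(g+1)\le\psi(g+1).$$
Thus $\chi(g)\le\chi(g+1)$. ∎

**Lemma 5.** *The price $\ell$ is nonnegative and nondecreasing. The functions $w^i$ and $v^i$ are nonnegative, nonincreasing along diagonals, and nondecreasing in $\alpha$ for fixed $\beta$.*

*Proof.* The induction requires comparing an older, more advanced update with a newer one. For $1\le j\le i\le K$ and $0\le\beta'\le\beta\le\alpha$, put
$$D_h^{i,j}(\alpha,\beta,\beta')=w_h^i(\alpha,\beta)-w_h^j(\alpha,\beta')=R_h^j(\alpha,\beta')-R_h^i(\alpha,\beta).$$
We prove four statements by induction on $h$.

- **(a)** $\ell_h$ is nonnegative and nondecreasing. The functions $w_h^i$ and $v_h^i$ are nonnegative and nonincreasing along diagonals.
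- **(b)** Along each diagonal, $D_h^{i,j}\in\mathcal C$.
- **(c)** If $j<i$ and $D_h^{i,j}$ is positive somewhere on a diagonal, then $D_h^{i,j}(\alpha+1,\beta,\beta')\ge D_h^{i,j}(\alpha,\beta,\beta')$ at every point $(\alpha,\beta,\beta')$ of that diagonal.
- **(d)** $v_h^i$ is nondecreasing in $\alpha$.

All four are trivial for $h=0$. Assume them for $h-1$.

*Proof of (a).* By (3), $\ell_h(\alpha)=\gamma\mathbb E[v_{h-1}^1(\alpha+G,G)]$. This is nonnegative, and it is nondecreasing by (d) for $h-1$. The claims for $w_h^i$ with $i<K$ follow from (3) and (a) for $h-1$. Those for $w_h^K$ hold because $V_h$ is concave and nondecreasing. Consequently $w_h^{i+1}-\ell_h$ and its positive part $v_h^i$ are nonincreasing along diagonals.

*Proof of (b).* If $i=j=K$, then $D_h^{K,K}=V_h(\beta')-V_h(\beta)$. This is nondecreasing along diagonals by concavity.

If $j<i=K$, then (2) gives
$$D_h^{K,j}=\alpha-\beta+\gamma P\min\big\{U_{h-1}(\alpha)-U_{h-1}(\beta),\ D_{h-1}^{K,j+1}+\ell_{h-1}(\beta)\big\}.$$
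The first entry of the minimum is nonnegative. The term $\ell_{h-1}(\beta)$ is nonnegative and nondecreasing, and $\alpha-\beta$ is a nonnegative constant on the diagonal. Lemma 4 therefore applies.

If $i<K$, define along the diagonal
$$b=w_{h-1}^{i+1}(\alpha,\beta)-\ell_{h-1}(\alpha),\qquad c=w_{h-1}^{j+1}(\alpha,\beta')-\ell_{h-1}(\alpha).$$
Then
$$D_h^{i,j}=\gamma P(b^+-c^+),\qquad b-c=D_{h-1}^{i+1,j+1}.\tag{5}$$
By the induction hypothesis, $b$ and $c$ are nonincreasing and $b-c\in\mathcal C$. Therefore
$$(c^+-b^+)^+=\min\{(c-b)^+,c^+\}$$
is nonincreasing. This says that $b^+-c^+\in\mathcal C$, and Lemma 4 applies again.

*Proof of (c).* If $i=K$, then $D_h^{K,j}=R_h^j(\alpha,\beta')-V_h(\beta)$ is nondecreasing in $\alpha$.

Let $i<K$, and define $b,c$ as above. By (5) there is a point $g_0$ with $b(g_0)>0$ and $b(g_0)>c(g_0)$. For $g\le g_0$ we have $b(g)>0$, since $b$ is nonincreasing. For $g\ge g_0$ we have $b(g)\ge c(g)$, since $b-c\in\mathcal C$. Either condition implies
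$$b^+-c^+\le b-c,\tag{6}$$
so (6) holds on the whole diagonal.

Let $\hat b,\hat c$ be the same quantities with $\alpha+1$ in place of $\alpha$. Since $b-c$ is positive at $g_0$, statement (c) for $h-1$ gives $\hat b-\hat c\ge b-c$ everywhere. At a point with $\hat c>0$, (6) yields
$$\hat b^+-\hat c^+\ge\hat b-\hat c\ge b-c\ge b^+-c^+.$$
At a point with $\hat c\le0$, statement (d) for $h-1$ yields
$$\hat b^+-\hat c^+=\hat b^+\ge b^+\ge b^+-c^+.$$
Applying $\gamma P$ proves (c).

*Proof of (d).* We have $v_h^i(\alpha,\beta)=\big(D_h^{i+1,1}(\alpha,\beta,0)\big)^+$. If this is positive, apply (c) for $h$. If it is zero, there is nothing to prove.

This completes the induction. By (3) and (d), each $w_h^i$ is also nondecreasing in $\alpha$. Now let $h\to\infty$. ∎

Set $w^0=v^0=0$ and $v^K=w^K$. Lemma 5 and (3) give
$$\gamma Pv^i\le w^i\le v^i\quad(0\le i\le K),\qquad w^{i+1}\le v^i+\ell\quad(0\le i<K).\tag{7}$$
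The first pair of inequalities uses $\gamma Pv^i\le v^i$. For $i\ge1$, the last inequality follows from the definition of $v^i$. For $i=0$, it follows from $w^1(\alpha,\beta)\le w^1(\alpha-\beta,0)=\ell(\alpha-\beta)\le\ell(\alpha)$.

### B. A Lower Bound for All Codes

**Theorem 1.** *Fix $K\ge2$, the Markov channel of Section II, and $\gamma\in(0,1)$. Every linear code satisfies*
$$\underline\Delta\ge\kappa+(1-\gamma)V(0).$$
*For every $\xi>0$ there is $q_0$ such that every code with $q\ge q_0$ satisfies $\underline\Delta\ge\kappa+(1-\gamma)V(0)-\xi$.*

*Proof.* Fix $N$ and take the credits of Lemma 2. Define
$$\Phi_n=V(A_n)-\sum_{u_n<s\le t_n}w^{x_{s,n}}(A_n,t_n-s).$$
This is integrable because $V$ grows at most linearly. For $n<N$, put $\alpha=t_{n+1}-u_n$ and $\beta_s=t_{n+1}-s$.

We first claim that
$$\Phi_{n+1}\ge V(\alpha)-\sum_{u_n<s\le t_{n+1}}w^{x_{s,n+1}}(\alpha,\beta_s)-e_{n+1}V(\alpha).\tag{8}$$
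Without a delivery this is an equality. Suppose that update $d$ is delivered, so that $A_{n+1}=\beta_d$. Interpolation gives $w^{x_{d,n+1}}\ge(1-e_{n+1})w^K$. Since $w^K(\alpha,\beta_d)\le V(\alpha)$,
$$V(\beta_d)=V(\alpha)-w^K(\alpha,\beta_d)\ge V(\alpha)-w^{x_{d,n+1}}(\alpha,\beta_d)-e_{n+1}V(\alpha).$$
For $s>d$, Lemma 5 gives $w^{x_{s,n+1}}(\beta_d,\beta_s)\le w^{x_{s,n+1}}(\alpha,\beta_s)$. The terms with $s<d$ in (8) are nonnegative. This proves (8).

Next, (7) and Lemma 3 give
$$w^{x_{s,n+1}}(\alpha,\beta_s)\le v^{x_{s,n}}(\alpha,\beta_s)+p_{s,n+1}\ell(\alpha).$$
The credits sum to at most one, $V-\ell=U$, and $v^{x_{s,n}}=v^0=0$ for $s>t_n$. Hence
$$\Phi_{n+1}\ge U(\alpha)-\sum_{u_n<s\le t_n}v^{x_{s,n}}(\alpha,\beta_s)-e_{n+1}V(t_N).$$
Given $\mathcal F_n$, the only randomness in the first two terms is $G_{n+1}$. We have $\gamma PU(A_n)=V(A_n)-A_n$ by (2), and $\gamma Pv^x\le w^x$ by (7). Together with Lemma 2, these give
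$$\gamma\mathbb E[\Phi_{n+1}]\ge\mathbb E[\Phi_n]-\mathbb E[A_n]-\rho\,\mathbb E[t_NV(t_N)].$$
Multiply by $\gamma^n$ and sum over $n<N$. Since $\Phi_0=V(0)$ and $\Phi_N\le V(t_N)$,
$$\sum_{n<N}\gamma^n\mathbb E[A_n]\ge V(0)-\delta,\qquad \delta=\gamma^N\mathbb E[V(t_N)]+\rho N\,\mathbb E[t_NV(t_N)].\tag{9}$$

By Remark 1, (9) also holds with $A_{m+n}$ in place of $A_n$, for every $m$. Summing over $m<M$ gives
$$\frac1{1-\gamma}\sum_{n<M+N}\mathbb E[A_n]\ge M(V(0)-\delta).$$
Lemma 1 now yields $\underline\Delta\ge\kappa+(1-\gamma)(V(0)-\delta)$.

The first term of $\delta$ tends to zero as $N\to\infty$. The second is zero for linear codes. For general codes it tends to zero as $q\to\infty$ with $N$ fixed, and it does not depend on the code. ∎

### C. Optimality of Continuing or Dropping

Define a policy $\pi_\gamma$ as follows. In slot $t$, suppose that the monitor holds $Z_u$ and that $i\in[K-1]$ packets of the current update $Z_s$ have been received. The policy continues if
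$$v^i(t-u,\,t-s)>0.$$
In every other case it sends the first packet of $Z_t$.

Let $\Delta^*$ be the infimum of $\overline\Delta$ over continue-or-drop policies. Recall that $V$ depends on $\gamma$.

**Theorem 2.** *For every $K\ge2$ and every Markov channel of Section II, including every memoryless channel with $\epsilon<1$,*
$$\Delta^*=\kappa+\lim_{\gamma\uparrow1}(1-\gamma)V(0),\qquad \overline\Delta(\pi_\gamma)\le\Delta^*+O(\sqrt{1-\gamma}).$$
*Every linear code has $\underline\Delta\ge\Delta^*$. The infimum of $\underline\Delta$ over all codes tends to $\Delta^*$ as $q\to\infty$, and so does the infimum of $\overline\Delta$.*

*Proof.* During a run of erasures, $(t-u,t-s)$ moves along a diagonal. By Lemma 5, once $v^i$ is zero it stays zero. So the current update survives until the next reception exactly when $v^i>0$ at that reception. Thus $\pi_\gamma$ makes a minimizing choice in (2), although it does not see the gap in advance.

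After reception $n$, put $C_n=R^i(A_n,t_n-s)$ if $Z_s$ is a partial update with $i$ packets received. Put $C_n=V(A_n)$ if there is no partial update. Then
$$C_n=A_n+\gamma\mathbb E[C_{n+1}\mid\mathcal F_n],\qquad 0\le C_n\le V(A_n).\tag{10}$$
In particular, the discounted cost of $\pi_\gamma$ is $V(0)$.

Let $\sigma=V(1)-V(0)$. Concavity gives $V(\alpha)\le V(0)+\sigma\alpha$. Summing the expectations of (10), we obtain
$$\sum_{n<N}\mathbb E[A_n]\le V(0)+(1-\gamma)\sum_{n<N}\big(V(0)+\sigma\mathbb E[A_n]\big).\tag{11}$$

It remains to bound $V(0)$ and $\sigma$. If a partial update is never dropped, then $A_n$ is at most the sum of the last $\min\{n,2K\}$ gaps. Hence $(1-\gamma)V(0)\le2K\mu$.

Let $\tau$ be the index of the first delivery under $\pi_\gamma$. Starting from $A_0=1$ and copying the decisions made from $A_0=0$ shows that $\sigma\le\mathbb E\sum_{n<\tau}\gamma^n$. Since $A_n\ge n$ for $n<\tau$, this is at most $m+V(0)/m$ for every integer $m\ge1$. Taking $m=\lceil(1-\gamma)^{-1/2}\rceil$ gives
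$$(1-\gamma)\sigma\le(2+2K\mu)\sqrt{1-\gamma}.$$

For $\gamma$ close to one, Theorem 1, Lemma 1 and (11) now give
$$\kappa+(1-\gamma)V(0)\le\Delta^*\le\overline\Delta(\pi_\gamma)\le\kappa+\frac{(1-\gamma)V(0)}{1-(1-\gamma)\sigma}.$$
The two ends differ by $O(\sqrt{1-\gamma})$, with a constant depending only on $K\mu$. This proves the displayed claims of the theorem.

The lower bounds for codes follow from Theorem 1 by taking $\gamma$ close to one. The matching upper bounds hold because continue-or-drop policies are available for every $q$. ∎

### D. A Channel on Which Resuming Helps

Take $K=3$, and divide time into frames of $L\ge4$ slots. Slots 1 and 3 of each frame are always received. Slot 2 is erased with probability $1/2$, independently across frames. All other slots are erased. Call a frame *bad* if its second slot is erased.

**Theorem 3.** *On this channel, every continue-or-drop policy has $\underline\Delta\ge\frac54L-6$. An uncoded policy that keeps two updates has $\overline\Delta=\frac{13}{12}L+3$.*

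*Proof.* Let $X_m$ be the integer part of $\Delta(t)/L$ just after slot 3 of frame $m$.

Consider a continue-or-drop policy and $m\ge3$. To have $X_m=0$, all three packets of an update must be received in frame $m$. This requires a fresh start in slot 1 and a frame that is not bad. So the conditional mean of $X_m$, given the past, is always at least $1/2$.

Suppose that frame $m-1$ is bad, so that $X_{m-1}\ge1$. If the policy does not start afresh in slot 1, then $X_m\ge1$. If it does, then with probability $1/2$ frame $m$ is bad, nothing is delivered, and $X_m\ge2$. In either case the conditional mean is at least one. Hence $\mathbb E[X_m]\ge3/4$. Counting only the last $L-3$ slots of each frame,
$$\underline\Delta\ge\frac{L-3}{L}\Big(\frac{3L}4+\frac{L-3}2\Big)\ge\frac54L-6.$$

The second policy sends the first two packets of a fresh update in slots 1 and 2. Let $k$ be the number of consecutive bad frames ending with the present one. It is known before slot 3. If $k=0$ or $k$ is odd, slot 3 carries the next missing packet of the fresh update. If $k\ge2$ is even, slot 3 resumes and completes the update of the previous frame, of which two packets have been received.

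Then $X_m=0$ for $k=0$, $X_m=2$ for odd $k\ge3$, and $X_m=1$ otherwise. In the limit $m\to\infty$, the value $k$ has probability $2^{-k-1}$. Therefore $\mathbb E[X_m]\to\frac12+\frac1{12}=\frac7{12}$.

The age after slot 3 is $LX_m+3$, and it grows linearly for the next $L$ slots. Its average is $\frac7{12}L+3+\frac12L$. ∎

## IV. Minimizing Peak Age of Information

We return to the Markov channel. Let $M_n$ be the number of deliveries among the first $n$ receptions. Let $B_n$ be the sum of the ages just before these deliveries, plus the current age $\Delta(t_n)$. The last term prevents a scheme from benefiting by ceasing to deliver. Define $\underline{PAoI}$ and $\overline{PAoI}$ as the lower and upper limits of $\mathbb E[B_n]/\mathbb E[M_n]$.

A delivery at reception $k$ has peak $(A_k+1)+(u_k-u_{k-1})$. Thus
$$B_n=t_n+1+\sum_{\text{deliveries }k\le n}(A_k+1).\tag{12}$$

Here the price of a reception is the constant $\mu$, and the worth of an update depends only on its own age. For $\lambda\ge1$, redefine
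$$w^K(\beta)=(\lambda-1-\beta)^+,\qquad v^i=(w^{i+1}-\mu)^+,\quad w^i=Pv^i\quad(i\in[K-1]),$$
with $w^0=v^0=0$ and $v^K=w^K$.

As a function of $\lambda$, the value $w^1(0)$ is continuous, convex and nondecreasing. It vanishes at $\lambda=1$ and is at least $\lambda-1-2(K-1)\mu$. Hence there is a unique $\lambda$ with
$$w^1(0)=\mu.\tag{13}$$

**Theorem 4.** *For every $K\ge2$ and every Markov channel of Section II, let $\lambda$ solve (13). The policy that continues a partial update $Z_s$ with $i$ received packets in slot $t$ exactly when $v^i(t-s)>0$, and otherwise starts afresh, has peak AoI $\lambda$. Every linear code has $\underline{PAoI}\ge\lambda$. The infimum of $\underline{PAoI}$ over all codes tends to $\lambda$ as $q\to\infty$.*

*Proof.* All the functions $w^i,v^i$ are nonnegative and nonincreasing. Together with (13), this gives (7) with $\gamma=1$ and $\ell=\mu$. Let the reward $r_n$ be $w^K(A_n)$ at a delivery, and zero otherwise.

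*Achievability.* Let $\Psi_n=w^i(t_n-s)$ be the worth of the partial update after reception $n$, or zero if there is none. Since $v^i$ is nonincreasing, the policy continues at the next reception exactly when $w^{i+1}>\mu$ there. A fresh start has worth $\mu$. Hence
$$\mathbb E[r_{n+1}+\Psi_{n+1}\mid\mathcal F_n]=\mu+\Psi_n.$$
As $\Psi_n$ is bounded, $\sum_{k\le n}\mathbb E[r_k]=\mu n+O(1)$. Each delivery has positive reward, equal to $\lambda-1-A_k$. By (12), $\lambda\mathbb E[M_n]=\mathbb E[B_n]+O(1)$. Since $\mathbb E[B_n]\ge\mu n$, the ratio tends to $\lambda$.

*Converse.* Fix $N$, take the credits of Lemma 2, and put
$$\Psi_n=\sum_{u_n<s\le t_n}w^{x_{s,n}}(t_n-s).$$
With $\beta_s=t_{n+1}-s$, interpolation and Lemma 3 give
$$\begin{aligned}r_{n+1}+\Psi_{n+1}&\le\sum_{u_n<s\le t_{n+1}}w^{x_{s,n+1}}(\beta_s)+\lambda e_{n+1}\\&\le\sum_{u_n<s\le t_n}v^{x_{s,n}}(\beta_s)+\mu+\lambda e_{n+1}.\end{aligned}$$
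The last sum has conditional mean at most $\Psi_n$. Since $\Psi_0=0$ and $\Psi_N\ge0$,
$$\sum_{k\le N}\mathbb E[r_k]\le N\mu+\lambda\rho N^2\mu.$$

Apply this bound after restarting at each multiple $m$ of $N$. It omits only deliveries of updates generated by slot $t_m$. Such a delivery at reception $m+k$ earns at most $(\lambda-1-k)^+$, so these deliveries earn at most $\lambda^2$ per block. With $\xi=\lambda\rho N\mu+\lambda^2/N$, we obtain
$$\sum_{k\le n}\mathbb E[r_k]\le(\mu+\xi)(n+N)\quad\text{for all }n.$$
Each delivery has $r_k\ge\lambda-1-A_k$. Hence (12) gives
$$\lambda\mathbb E[M_n]\le\mathbb E[B_n]+\xi n+(\mu+\xi)N.$$
Since $\mathbb E[B_n]\ge\mu n$, it follows that $\underline{PAoI}\ge\lambda/(1+\xi/\mu)$. For linear codes, let $N\to\infty$. For general codes, first let $q\to\infty$ and then $N\to\infty$. ∎

**Remark 2.** For $K=2$, the policy of Theorem 4 depends only on the number of consecutive erasures of the second packet. It is a tolerance policy $\mathbf c=[1,c_2]$ in the sense of [5]. The best two-packet vector studied there therefore minimizes peak AoI among all linear codes, and among all codes in the limit of large packets.

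## V. Conclusion

For independent uniform updates over a memoryless or two-state Markov erasure channel with feedback, the source needs to keep only one update. Resuming, interleaving and linear coding improve neither the optimal average AoI nor the optimal peak AoI, and any gain from nonlinear coding vanishes as the packet alphabet grows. On a periodic channel, resumption can improve the average AoI by a constant factor. We have not determined the optimum for nonlinear codes over a fixed alphabet, or whether Theorem 2 extends to every i.i.d. gap distribution.
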